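\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algorithmic}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bs}{\bm{s}}
\newcommand{\pri}{\mathrm{Pri}}
\newcommand{\rel}{\mathrm{Rel}}
\newcommand{\ind}{\mathrm{Ind}}
\newcommand{\agg}{\mathrm{Agg}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eop}{\hfill$\square$}
\allowdisplaybreaks

\title{\bf Unpredictable Budgets Give a Constant Optimality Gap\\ in Contextual Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
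\maketitle

\begin{abstract}
In a contextual restless bandit, $N$ arms share an activation budget and are driven by a common exogenous Markov context. Policies built from a fluid relaxation can lose order $\sqrt N$ in total reward, and better rates have required structural conditions on the arms. This paper shows that randomness of the budget can replace those conditions. Let $q$ be the probability that the best forecast of the budget is correct to within $\sqrt N$. We prove that an index policy with re-solved, history-dependent multipliers is within $\mathcal O(q\sqrt N)$ of optimal for arbitrary heterogeneous arms, with a constant independent of the numbers of states and contexts. In particular, a budget with a bounded density on the scale $N$ gives a total gap of $\mathcal O(1)$. For every stationary context process whose budgets are interior and do not affect later contexts, the order $q\sqrt N$ is exact in the worst case over arms. A second policy, whose only feedback from the arms is their total demand, loses just a further factor $\log N$.
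\end{abstract}

\section{Introduction}

Restless bandits \cite{whittle,weber} model the allocation of a limited number of activations among $N$ Markov decision processes, called arms. The usual solution method enforces the budget only in expectation, prices it with Lagrange multipliers, and ranks the arms by the resulting indices. The basic question is how much total reward this method loses as $N$ grows.

Motivated by demand response (DR), Chen and Hou \cite{chenhou} formulated \emph{contextual restless bandits} (CRB), in which a global Markov context drives the transitions, the rewards and the budget. They proved that a relaxation with one multiplier per context has a gap of $\mathcal O(\sqrt N)$ for identical arms that start in steady state under a \emph{periodic} context. For random contexts, and for the index policy itself, their evidence is numerical. In a closely related model, Brown and Zhang \cite{bz22} showed that multipliers depending only on the current context can leave a gap linear in $N$, whereas multipliers depending on its history are asymptotically optimal. In both works, randomness of the context is a difficulty to be overcome.

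Without a context, the rates are well studied. The general bound is $\mathcal O(\sqrt N)$, also for heterogeneous arms and infinite horizons \cite{bs20,zf22,bz25,ng}. Constant or smaller gaps are known when the relaxation is non-degenerate \cite{zf21,ggy,bz25}, with a stability condition added for the average reward \cite{ggy,hong}. These conditions matter. Yan, Wang and Ying \cite{yww} report that degeneracy is common, and give an instance in which both the relaxation and a large class of fluid policies are off by $\Theta(\sqrt N)$. They recover a polylogarithmic gap by adding a Gaussian correction, for identical arms, a finite horizon and a unique fluid optimum.

\emph{Our Contributions}. We show that a random context can remove the $\sqrt N$ barrier, and we identify the quantity that governs this effect. It is the \emph{predictability} $q$ of the budget, defined in \eqref{eq:q}.
\begin{itemize}
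\item[1)] An index policy (Algorithm~\ref{alg:index}) has a gap of $\mathcal O(q\sqrt N)$ (Theorem~\ref{thm:main}). For budgets with a bounded density on the scale $N$, this is $\mathcal O(1)$ in total, or $\mathcal O(1/N)$ per arm. The arms may all be different, and no indexability, non-degeneracy, uniqueness or stability is assumed. Under a mixing condition, the bound also holds for the long-run average reward.
\item[2)] The order $q\sqrt N$ is sharp, both for the relaxation and for the policy. This holds separately for each context process in a broad class (Theorem~\ref{thm:lower}).
\item[3)] The arm states need not be observed. Polling total demand and broadcasting one number per period (Algorithm~\ref{alg:agg}) gives a gap of $\mathcal O(\log N)$ in the bounded-density case (Theorem~\ref{thm:agg}).
\end{itemize}
To our knowledge, these are the first bounds of order below $\sqrt N$ for the fluid relaxation that hold for all arms. The key fact is that scalar noise in the budget forces all nearly optimal multiplier processes to be close to one another. As a consequence, the relaxed value is nearly smooth in all $N$ state distributions at once.

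Several ingredients are borrowed. The relaxation is that of \cite{bz22}, and breaking index ties by the relaxed solution follows \cite{bs20}. Re-solving, and its analysis through a one-step Jensen gap, follow \cite{bz25,ng}. We also use dependent rounding \cite{srinivasan}, randomized smoothing \cite{duchi}, and a replace-one argument in the spirit of \cite{be}. That uncertain supply stabilizes prices is familiar from large static auctions \cite{swinkels,feldman}, and that smooth mean-field models are $1/N$-accurate is known from \cite{gast17}. Broadcast control of loads is studied in \cite{meyn}.

Section~\ref{sec:problem} states the model, Section~\ref{sec:algorithm} the policies, and Section~\ref{sec:analysis} the guarantees. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\emph{Notations}. Let $[N]:=\{1,\dots,N\}$, $m:=\lceil\sqrt N\rceil$ and $z^+:=\max\{z,0\}$. Write $\spn(v):=\max v-\min v$, and let $\|\cdot\|_\TV$ be half the $\ell_1$ norm. Thus $|\langle\mu-\mu',v\rangle|\le\|\mu-\mu'\|_\TV\spn(v)$ for probability vectors $\mu,\mu'$.

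\section{Problem Formulation}\label{sec:problem}

\subsection{Contextual Restless Bandits}

The context is a pair $g=(x,c)\in\sG:=\sX\times\{0,\dots,N\}$, where $\sX$ is finite. We call $x$ the \emph{environment} and $c$ the \emph{budget}. Each arm $i\in[N]$ has a finite state space $\sS$ and actions $\{0,1\}$. At time $t$, the decision-maker observes $g_t$ and the states $\bs_t=(s_{i,t})_i$, and chooses actions $a_{i,t}$. Arm $i$ pays $r_{i,t}=R_i(g_t,s_{i,t},a_{i,t})\in[0,1]$. Given everything so far, $g_{t+1}$ and the states $s_{i,t+1}$ are independent, with laws $G(\cdot|g_t)$ and $P_i(\cdot|x_t,s_{i,t},a_{i,t})$. The models are known, $\bs_0$ is fixed, and $g_0$ has any law. For a discount factor $\beta\in(0,1)$, the problem is
\begin{equation}\label{eq:primal}
(\textbf{Primal}):\quad V_\pri:=\max_\pi\ \E_\pi\Big[\sum_{t\ge0}\sum_{i}\beta^tr_{i,t}\Big]
\quad\text{s.t.}\quad\sum_ia_{i,t}\le c_t\quad\forall t .
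\end{equation}
The transitions depend on the context only through $x$. This loses no generality, since any CRB of \cite{chenhou} is obtained by letting $x$ be the whole context.

\subsection{Predictability of the Budget}

Define
\begin{equation}\label{eq:q}
\psi(g):=\sum_{x'\in\sX}\max_{z\in\mathbb Z}\sum_{c':\,|c'-z|\le m}G\big((x',c')\,|\,g\big),\qquad
q:=\sup_{t\ge0}\E[\psi(g_t)],\qquad \bar q:=\max_g\psi(g).
\end{equation}
Thus $\psi(g_t)$ is the best probability of guessing $c_{t+1}$ to within $m$ for a forecaster who knows $g_t$ and $x_{t+1}$. Since $m$ windows cover $\{0,\dots,N\}$, we have $1/m\le q\le\bar q\le1$. Constant and periodic budgets have $q=1$.

In DR, the arms are users, their states record fatigue and willingness to respond, and $x$ collects the weather and the time of day. The number $c$ of users who can be called may also depend on real-time prices and grid needs. If these leave a smooth forecast error of a fixed percentage, then $q$ is of order $1/\sqrt N$.

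\section{Index Policy Design via Dual Decomposition}\label{sec:algorithm}

\subsection{The Relaxed Problem and Its Dual}

The relaxation in \cite{chenhou} averages the budget constraint over all visits to a context. As in \cite{bz22}, this is too weak when the context is random. For example, let $x_t$ be independent fair bits, $s_{i,t+1}=x_t$, $r_{i,t}=s_{i,t}a_{i,t}$ and $c_t=N/2$. That relaxation earns $N/2$ in each period $t\ge1$, while a feasible policy earns at most $N/4$ in expectation. We therefore condition on the whole context history:
\begin{equation}\label{eq:relax}
(\textbf{Relaxed}):\quad V_\rel:=\sup_\pi\ \E_\pi\Big[\sum_{t\ge0}\sum_i\beta^tr_{i,t}\Big]
\quad\text{s.t.}\quad\E_\pi\Big[\sum_ia_{i,t}\,\Big|\,g_0,\dots,g_t\Big]\le c_t\quad\forall t .
\end{equation}

A \emph{profile} $\mu=(\mu_i)_i$ is a list of $N$ distributions on $\sS$, and $\delta_{\bs}$ is the profile of point masses at $\bs$. Let $\sY(\mu)$ be the set of \emph{flows} $y=(y_i(s,a))\ge0$ with $\sum_ay_i(s,a)=\mu_i(s)$. Put
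\[
|y|:=\sum_{i,s}y_i(s,1),\qquad R_g(y):=\sum_{i,s,a}y_i(s,a)R_i(g,s,a),\qquad (yP_x)_i:=\sum_{s,a}y_i(s,a)P_i(\cdot|x,s,a).
\]
The relaxed value over $\tau$ periods is defined by $W_0:=0$ and
\begin{equation}\label{eq:W}
W_\tau(\mu,g):=\max_{y\in\sY(\mu),\,|y|\le c}\big\{R_g(y)+\beta U_{\tau-1}(yP_x,g)\big\},\qquad
U_\tau(\mu,g):=\sum_{g'}G(g'|g)W_\tau(\mu,g').
\end{equation}
Unrolling \eqref{eq:W} gives a linear program $\textbf{LP}_\tau(\mu,g)$, with one flow for each history $h=(g_0,\dots,g_j)$, $j<\tau$, starting at $g_0=g$. For any policy feasible in \eqref{eq:relax}, the state-action probabilities given $h$ are feasible flows, because the context is exogenous. Since rewards lie in $[0,1]$ and passivity is always feasible,
\begin{equation}\label{eq:trunc}
W_{\tau-1}\le W_\tau,\qquad V_\pri\le V_\rel\le\E[W_\tau(\delta_{\bs_0},g_0)]+\frac{N\beta^\tau}{1-\beta}.
\end{equation}

A \emph{price process} $\lambda$ assigns a multiplier $\lambda_j=\lambda(h)\ge0$ to each history $h$ ending at time $j$. Given $\lambda$, the arms decouple. With $h'$ the random successor of $h$, and with values equal to zero after the last period, set
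\begin{align}
Q_i^\lambda(h,s,a)&:=R_i(g_j,s,a)-\lambda_ja+\beta\sum_{s'}P_i(s'|x_j,s,a)\,\E[v_i^\lambda(h',s')\,|\,h],
\qquad v_i^\lambda(h,s):=\max_aQ_i^\lambda(h,s,a),\label{eq:Q}\\
D_h(\lambda,\mu)&:=\sum_i\langle\mu_i,v_i^\lambda(h,\cdot)\rangle+\E\Big[\sum_{u\ge j}\beta^{u-j}\lambda_uc_u\,\Big|\,h\Big].\label{eq:D}
\end{align}
Linear programming duality gives $W_\tau(\mu,g)=\min_{\lambda\ge0}D_g(\lambda,\mu)$.

\subsection{Index Policy with Observed States}

Algorithm~\ref{alg:index} solves the relaxation from the current states and rounds its first flow. Each rounding step preserves the mean of $p$ and makes one more coordinate integral. At most $\lceil\sum_ip_i\rceil\le c_t$ arms are activated, so the policy is feasible.

For an optimal $\lambda$, define the index $I_{i,t}:=Q_i^\lambda(g_t,s_{i,t},1)-Q_i^\lambda(g_t,s_{i,t},0)$. By complementary slackness, $p_i=1$ if $I_{i,t}>0$ and $p_i=0$ if $I_{i,t}<0$. The algorithm therefore activates arms in order of their indices, and rounding only breaks ties.

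\begin{algorithm}[ht]
\caption{Index Policy with Lookahead $\tau$.}\label{alg:index}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE Solve $\textbf{LP}_\tau(\delta_{\bs_t},g_t)$. With $y$ its first flow, set $p_i\leftarrow y_i(s_{i,t},1)$.
\WHILE{two coordinates $p_i,p_{i'}$ are fractional}
\STATE Replace them by $p_i+\epsilon$ and $p_{i'}-\epsilon$. Here $\epsilon$ is the largest or the smallest value that keeps both in $[0,1]$, chosen at random so that $\E[\epsilon]=0$.
\ENDWHILE
\STATE Round any remaining fractional $p_i$ to $1$ with probability $p_i$, and to $0$ otherwise.
\STATE Activate the arms with $p_i=1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Policy with Aggregate Feedback}

An aggregator may be unable to see its users' states. Algorithm~\ref{alg:agg} instead maintains a public profile $\mu_t$, which depends only on past contexts and broadcasts. The arms follow the relaxed solution for a \emph{nominal} budget $b$, and the aggregator adjusts $b$ until their demand fits the true budget.

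\begin{algorithm}[ht]
\caption{Aggregate-Feedback Policy with Lookahead $\tau$.}\label{alg:agg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: $\mu_0\leftarrow\delta_{\bs_0}$ and $\mathcal B\leftarrow\{0,1/N,2/N,\dots,N\}$.
\FOR{$t=0,1,2,\dots$}
\STATE For integer $b$, let $y^b$ be the first flow of an optimal solution, chosen by a fixed rule, of $\textbf{LP}_\tau(\mu_t,g_t)$ with its first budget constraint replaced by $|y|\le b$. Interpolate linearly between integers.
\STATE Arm $i$ draws a private uniform $\eta_{i,t}\in[0,1]$. It \emph{demands} activation at $b$ if $\eta_{i,t}\,\mu_{t,i}(s_{i,t})<y_i^b(s_{i,t},1)$. Let $\Delta(b)$ be the number of such arms.
\STATE If $\Delta(N)\le c_t$, set $b_t\leftarrow N$. Otherwise find $b_t\in\mathcal B$ with $\Delta(b_t)\le c_t<\Delta(b_t+1/N)$ by bisection.
\STATE Broadcast $b_t$, activate the arms that demand at $b_t$, and set $\mu_{t+1}\leftarrow y^{b_t}P_{x_t}$.
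\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\Delta(0)=0$, bisection succeeds after $\mathcal O(\log N)$ polls even if $\Delta$ is not monotone. Let $V_\ind$ and $V_\agg$ be the expected discounted rewards of the two algorithms.

\section{Optimality Gap Analysis}\label{sec:analysis}

The bounds involve two parameters of the model.

\begin{assumption}\label{ass}
The numbers $L\ge0$ and $\gamma\in(0,1]$ satisfy the following.
\begin{itemize}
\item[(A1)] For all $i,x,s,a$, the maps $c\mapsto R_i((x,c),s,a)$ and $c\mapsto G(\cdot|(x,c))$ have first differences at most $L/N$ and second differences at most $L/N^2$, in absolute value and in $\ell_1$ norm respectively.
\item[(A2)] $\|P_i(\cdot|x,s,a)-P_i(\cdot|x,\tilde s,\tilde a)\|_\TV\le\gamma$ for all arguments. If $L>0$, then also $\|G(\cdot|g)-G(\cdot|\tilde g)\|_\TV\le\gamma$ for all $g,\tilde g$.
\end{itemize}
\end{assumption}

Condition (A1) holds with $L=0$ when the budget acts only through the constraint. Condition (A2) always holds with $\gamma=1$, so it is no restriction in the discounted problem. Put
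\[
H:=\frac1{1-\beta\gamma},\qquad\Gamma:=8H+36LH^2,\qquad K:=258H^2\Gamma .
\]

The budget has two roles: it bounds the activations, and it may affect rewards and later contexts. We separate them by writing the value as $F(b,c)$, with $b$ in the first role and $c$ in the second. The following lemma shows that $F$ has little curvature in $b$ near $b=c$ for most $c$.

\begin{lemma}\label{lem:curv}
Let $F:\mathbb R\times\{0,\dots,N\}\to\mathbb R$ be concave, nondecreasing and $H$-Lipschitz in $b$. Suppose that $F$ is $M$-Lipschitz in $c$ and that $F(b,c)+Mc^2/(2N)$ is convex in $c$. Let $\nu_c$ be the measure $-\partial_b^2F(\cdot,c)$. Let $w\ge0$ give total weight at most $\psi_0$ to any $2m+1$ consecutive integers. Then, for every $r>0$,
\[
\sum_cw(c)\,\nu_c([c-r,c+r])\le(8H+12M)\lceil r/m\rceil\psi_0 .
\]
\end{lemma}

\noindent\textit{Proof}. For $z_-<z<z_+$, let $\Lambda$ be the piecewise linear hat function that equals $1$ at $z$ and vanishes outside $(z_-,z_+)$. Integration by parts gives
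\begin{equation}\label{eq:hat}
\frac{F(z,c)-F(z_-,c)}{z-z_-}-\frac{F(z_+,c)-F(z,c)}{z_+-z}=\int\Lambda\,d\nu_c .
\end{equation}
By increasing $r$, we may assume that it is a multiple of $m$. Write $\omega(c):=\nu_c([c-r,c+r])\le H$.

Take $z_1<\dots<z_n$ in $\{0,\dots,N\}$ with gaps $l_j:=z_{j+1}-z_j\ge2r$. For $1<j<n$, define
\begin{align*}
d_j&:=\frac{F(z_j,z_j)-F(z_{j-1},z_j)}{l_{j-1}}-\frac{F(z_{j+1},z_j)-F(z_j,z_j)}{l_j},\\
u_j&:=\frac{F(z_j,z_{j+1})-F(z_j,z_j)}{l_j}-\frac{F(z_j,z_j)-F(z_j,z_{j-1})}{l_{j-1}} .
\end{align*}
By \eqref{eq:hat}, $d_j\ge\omega(z_j)/2$. The convexity hypothesis gives $u_j\ge-M(l_{j-1}+l_j)/(2N)$, so $\sum_ju_j\ge-M$. The diagonal values of $F$ cancel in the sum:
\[
d_j+u_j=E_j-E_{j-1},\qquad E_j:=\frac{F(z_j,z_{j+1})-F(z_{j+1},z_j)}{l_j}\in[-H-M,\,M].
\]
Telescoping gives $\sum_jd_j\le H+3M$. Adding the two end points, $\sum_{j=1}^n\omega(z_j)\le4H+6M$.

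Now split $\{0,\dots,N\}$ into blocks of $2r$ consecutive integers, the last possibly shorter, and choose a maximizer of $\omega$ in each. Every block has weight at most $(r/m)\psi_0$. Applying the last bound to the even and to the odd blocks proves the lemma. \eop

\vspace{2pt}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] For all arms, all initial conditions and all $N,\tau\ge1$,
\[
V_\rel\ \ge\ V_\pri\ \ge\ V_\ind\ \ge\ V_\rel-\frac{Kq\lceil\sqrt N\rceil+N\beta^\tau}{1-\beta}.
\]
\item[(b)] Suppose $\gamma<1$ and put $\beta=1$. Divide time into blocks of $N$ periods, and run Algorithm~\ref{alg:index} with $\tau$ equal to the number of periods left in the block. Then, for every feasible policy $\pi$,
\[
\limsup_{T\to\infty}\frac1T\Big(\E_\pi\sum_{t<T}\sum_ir_{i,t}-\E_\ind\sum_{t<T}\sum_ir_{i,t}\Big)\le Kq\lceil\sqrt N\rceil+H .
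\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In (a), the choice $\tau=\lceil\log(N+1)/(1-\beta)\rceil$ gives $N\beta^\tau\le1\le qm$. The program then has $\mathcal O(N|\sS||\sG|^\tau)$ variables, so each decision takes quasi-polynomial time for fixed $\beta$.

The next theorem, proved in Appendix~\ref{app:lower}, shows that $q$ is the right parameter.

\begin{theorem}\label{thm:lower}
For each $\varepsilon\in(0,1/2)$ there are $\kappa>0$ and $N_0$ with the following property. Let $N\ge N_0$. Take any stationary context process with $c_t\in[\varepsilon N,(1-\varepsilon)N]$ for which $G(\cdot|(x,c))$ does not depend on $c$. Then:
\begin{itemize}
\item[(a)] there are identical arms with $L=0$ and $V_\rel-V_\pri\ge\kappa\beta q\sqrt N/(1-\beta)$;
\item[(b)] for each $\tau$, there are arms with $L=0$ and $V_\pri-V_\ind\ge\kappa\beta q\sqrt N$.
\end{itemize}
\end{theorem}

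Finally, Appendix~\ref{app:agg} shows that aggregate feedback is almost as good as full observation.

\begin{theorem}\label{thm:agg}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:agg} is feasible for \eqref{eq:primal}, and
\[
V_\agg\ \ge\ V_\rel-\frac{K\bar q\lceil\sqrt N\rceil\,\big(3+2\log(N+1)\big)}{(1-\beta)^2}-\frac{N\beta^\tau}{1-\beta}.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

In this section $\beta$ is fixed, and $\tau$ is chosen as after Theorem~\ref{thm:main}.

\subsection{Noisy Budgets}

Let $x_t$ be any finite Markov chain and let $c_t=\lfloor\alpha_{x_t}N\rfloor+\zeta_t$. The $\zeta_t$ are independent of each other and of the chain, and uniform on $\sigma$ consecutive integers that keep $c_t$ in $[0,N]$. Then $L=0$ and $q=\bar q=\min\{1,(2m+1)/\sigma\}$. The gap of Algorithm~\ref{alg:index} is
\[
\mathcal O\big(\min\{\sqrt N,\ N/\sigma\}\big).
\]
For a stationary chain and interior budgets, this order is exact in the worst case over arms. The case $\sigma=1$ is the model of \cite{chenhou}, now with heterogeneous arms and no periodicity. When $\sigma$ is a fixed fraction of $N$, the gaps of the two algorithms are $\mathcal O(1)$ and $\mathcal O(\log N)$.

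\subsection{Markov Budgets}

Let $\phi(x',\alpha'|x,\alpha)$ be a bounded transition density on $\sX\times[0,1]$ with two bounded derivatives in $\alpha$. Set
\[
G\big((x',c')|(x,c)\big):=\int_{c'/(N+1)}^{(c'+1)/(N+1)}\phi(x',\alpha'|x,c/N)\,d\alpha',
\]
and let the rewards depend on $c/N$ with two uniformly bounded derivatives. Then $L=\mathcal O(1)$ and $\bar qm=\mathcal O(1)$. The gap is again constant, although the budget is autocorrelated and affects both the rewards and the future environment.

\subsection{Announced Budgets}

Let the budgets be independent and uniform on the integers in $[N/4,3N/4]$. If each is revealed when it applies, the gap is $\mathcal O(1)$ for all arms. If each is announced one period early, so that $x_t=c_{t+1}$, then $q=1$ and Theorem~\ref{thm:lower} gives arms with a gap of order $\sqrt N$. The budget sequence has the same law in both cases. It is therefore unpredictability, and not merely variability, that improves the rate.

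\section{Conclusion}\label{sec:conclusion}

The worst-case accuracy of the fluid relaxation of a CRB is governed by how well the budget can be forecast at the scale $\sqrt N$. For budgets with a bounded density, an index policy has a bounded total loss for arbitrary arms, and aggregate feedback suffices for a logarithmic loss. These results concern the order of the gap. We have not optimized the constant $K$, and we leave open whether a constant gap can be attained in polynomial time.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The main task is to show that $U_T(\cdot,g)$ loses little when a profile is replaced by a random sample from it. Predictability controls the budget only at the scale $m$, so we add artificial noise below that scale. This noise is used only in the analysis.

\textit{Step 1): An auxiliary problem.} Fix a horizon $T$ and a context $g_{-1}$, and run the context from $g_{-1}$ over the times $j=0,\dots,T-1$. Put $\psi_j:=\E[\psi(g_{j-1})]$. Choose reals $k_j>0$ and integers $n_j\ge0$ with $n_jk_j\le m$. Let $\xi_j$ be uniform on $\{lk_j:l\in\mathbb Z,\ |l|\le n_j\}$, independent of everything else, and revealed with $g_j$. Put $b_j:=c_j+\xi_j$.

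Since $b_j$ may be negative, we replace the constraint by a penalty. Define $F_T:=0$ and
\begin{equation}\label{eq:F}
F_j(\mu,g,b):=\max_{y\in\sY(\mu)}\Big\{R_g(y)-H(|y|-b)^++\beta\,\E\big[F_{j+1}(yP_x,g_{j+1},b_{j+1})\,\big|\,g_j=g\big]\Big\},
\end{equation}
and let $\tilde U(\mu):=\E[F_0(\mu,g_0,b_0)]$.

Histories $h_j$ now include the $\xi$'s. Define $Q,v,D_h$ by \eqref{eq:Q} and \eqref{eq:D} with $b_u$ in place of $c_u$, and put $D:=\E[D_{h_0}]$. We have $-Hz^+=\min_{0\le\lambda\le H}(-\lambda z)$. The minimax theorem for bilinear functions on polytopes therefore gives
\begin{equation}\label{eq:dual}
F_j(\mu,g_j,b_j)=\min_{0\le\lambda\le H}D_{h_j}(\lambda,\mu),\qquad\tilde U(\mu)=\min_{0\le\lambda\le H}D(\lambda,\mu).
\end{equation}
The first identity holds for any real value of $b_j$. By \eqref{eq:Q}, for every $y\in\sY(\mu)$,
\begin{equation}\label{eq:dec}
D_{h_j}(\lambda,\mu)=\reg(y)+R_{g_j}(y)+\lambda_j(b_j-|y|)+\beta\,\E[D_{h_{j+1}}(\lambda,yP_{x_j})\,|\,h_j],
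\end{equation}
where $\reg(y):=\sum_{i,s,a}y_i(s,a)\big[v_i^\lambda(h_j,s)-Q_i^\lambda(h_j,s,a)\big]\ge0$.

Since $1+\beta\gamma H=H$, backward induction with (A2) gives, for all prices,
\begin{equation}\label{eq:span}
\spn v_i^\lambda(h,\cdot)\le H,\qquad\big|Q_i^\lambda(h,s,1)+\lambda(h)-Q_i^\lambda(h,s,0)\big|\le H .
\end{equation}
Passivity is thus optimal at any price of at least $H$. Lowering such prices to $H$ leaves $v$ unchanged, and does not increase $D_h$ when budgets are nonnegative. Hence, if all $n_j=0$, the penalty is exact and $\tilde U=U_T(\cdot,g_{-1})$.

For two price processes, $v_i^\lambda(h,s)-v_i^{\lambda'}(h,s)$ lies between the minimum and the maximum over $a$ of $(Q_i^\lambda-Q_i^{\lambda'})(h,s,a)$. Its span at $h$ is therefore at most $|\lambda(h)-\lambda'(h)|$ plus $\beta\gamma$ times the expected span at the successor. Define
\[
\|\lambda-\lambda'\|:=\sum_j(\beta\gamma)^j\E|\lambda_j-\lambda_j'|,\qquad d(\mu,\mu'):=\sum_i\|\mu_i-\mu_i'\|_\TV .
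\]
Iterating the span bound gives
\begin{equation}\label{eq:sens}
\big|[D(\lambda,\mu')-D(\lambda',\mu')]-[D(\lambda,\mu)-D(\lambda',\mu)]\big|\le d(\mu,\mu')\,\|\lambda-\lambda'\| .
\end{equation}

\textit{Step 2): Curvature in the budget.} Fix $j,\mu,x$. We check that $F(b,c):=F_j(\mu,(x,c),b)$ satisfies Lemma~\ref{lem:curv} with $M=3LH^2$. The conditions in $b$ follow from \eqref{eq:dual}. If $L=0$, then $F$ does not depend on $c$, so suppose $L>0$.

Let $\Omega_j$ be the largest span of $g\mapsto F_j(\mu,g,c+\xi)$ over all $\mu$ and $|\xi|\le m$. Compare the optimal flow at one context with the passive flow at another. The current terms in \eqref{eq:F} differ by at most $N+Hm$. Changing the next profile costs at most $NH$, by \eqref{eq:dual} and \eqref{eq:span}. Changing the law of the next context costs at most $\gamma\Omega_{j+1}$. Thus $\Omega_j\le3NH+\beta\gamma\Omega_{j+1}$, and so $\Omega_j\le3NH^2$.

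For fixed $y$, the profile $yP_x$ does not depend on $c$. By (A1), the expression in braces in \eqref{eq:F} has first differences in $c$ at most $L+(L/N)\Omega_{j+1}/2\le M$ in absolute value. Likewise, its second differences are at most $M/N$. Maximizing over $y$ preserves the two conditions in $c$.

Now let $\mu$ be determined by $h_{j-1}$. Apply Lemma~\ref{lem:curv} with $w(c)=G((x,c)|g_{j-1})$ and sum over $x$. With $\nu_j:=-\partial_b^2F_j(\mu,g_j,\cdot)$, this yields
\begin{equation}\label{eq:curv}
\E\big[\nu_j([c_j-r,c_j+r])\,\big|\,h_{j-1}\big]\le\Gamma\lceil r/m\rceil\,\psi(g_{j-1}).
\end{equation}

\textit{Step 3): Nearly optimal prices are close.} Let $\lambda,\lambda'$ take values in $[0,H]$, let $\lambda'$ minimize $D(\cdot,\mu)$, and put $e:=D(\lambda,\mu)-\tilde U(\mu)$. We claim that
\begin{equation}\label{eq:stab}
\|\lambda-\lambda'\|\le e\sum_j\frac{\gamma^j}{k_j}+\Gamma\sum_j(\beta\gamma)^j\psi_j\,\frac{\lceil(n_j+1)k_j/m\rceil}{2n_j+1}.
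\end{equation}

Follow maximizers $y_j^*$ of \eqref{eq:F} from $\mu_0^*=\mu$. The resulting profile $\mu_j^*$ is determined by $h_{j-1}$. Write $f_j:=F_j(\mu_j^*,g_j,\cdot)$ and $e_j:=D_{h_j}(\lambda,\mu_j^*)-f_j(b_j)\ge0$. Define $e_j'$ in the same way from $\lambda'$.

Subtract \eqref{eq:F} from \eqref{eq:dec} at $y_j^*$, and use $\lambda_j(b_j-|y|)\ge-H(|y|-b_j)^+$. This gives $e_j\ge\beta\E[e_{j+1}|h_j]$. Hence $\E[e_j]\le\beta^{-j}e$, and similarly $\E[e_j']=0$.

The function $D_{h_j}$ is affine in $b_j$ with slope $\lambda_j$. So \eqref{eq:dual} gives $f_j(b_j\pm k_j)\le f_j(b_j)+e_j\pm k_j\lambda_j$, and the same holds for $\lambda'$ with $e_j'$. Combining inequalities of opposite signs,
\[
|\lambda_j-\lambda_j'|\le\frac{e_j+e_j'}{k_j}+\frac{2f_j(b_j)-f_j(b_j+k_j)-f_j(b_j-k_j)}{k_j}.
\]
By \eqref{eq:hat}, the last term is the $\nu_j$-integral of a hat of half-width $k_j$ centered at $c_j+\xi_j$. The measure $\nu_j$ does not depend on $\xi_j$. The $2n_j+1$ possible hats sum to at most $1$ and vanish beyond distance $(n_j+1)k_j$ from $c_j$. Average over $\xi_j$, apply \eqref{eq:curv}, and sum with weights $(\beta\gamma)^j$. This proves \eqref{eq:stab}.

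\textit{Step 4): Smoothness of $\tilde U$.} Put $\theta:=\sqrt{\beta\gamma}$, so that $\sum_j\theta^j\le2H$. Choose
\[
k_j:=8H(\gamma/\beta)^{j/2},\qquad n_j:=\lfloor m\gamma^j/k_j\rfloor,\qquad\text{and put}\quad S:=\sum_j\theta^j\psi_j .
\]
Then $\sum_j\gamma^j/k_j\le1/4$, and
\[
\frac{\lceil(n_j+1)k_j/m\rceil}{2n_j+1}\le\frac1{n_j+1}+\frac{k_j}m\le\frac{2k_j}{m\gamma^j}.
\]
Since $\beta^jk_j=8H\theta^j$, inequality \eqref{eq:stab} becomes $\|\lambda-\lambda'\|\le e/4+16H\Gamma S/m$.

Let $d(\mu,\mu')\le2$, and let $\lambda$ and $\lambda'$ be optimal for $\mu$ and $\mu'$ respectively. Put $e:=D(\lambda,\mu')-D(\lambda',\mu')$. Since $D(\lambda,\mu)\le D(\lambda',\mu)$, inequality \eqref{eq:sens} gives $e\le2\|\lambda-\lambda'\|$. Step 3, applied at $\mu'$, then gives $e\le e/2+32H\Gamma S/m$. Therefore
\begin{equation}\label{eq:smooth}
\tilde U(\mu')\ge D(\lambda,\mu')-64H\Gamma S/m,
\end{equation}
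where $D(\lambda,\cdot)$ is affine and equals $\tilde U$ at $\mu$.

\textit{Step 5): Cost of the added noise.} Remove $\xi_0,\xi_1,\dots$ one at a time, in this order. Removing $\xi_j$ does not change $F_j$. The variable $\xi_j$ is symmetric and $|\xi_j|\le m\gamma^j$, so \eqref{eq:hat} gives
\[
0\le F_j(\mu,g_j,c_j)-\E_{\xi_j}F_j(\mu,g_j,c_j+\xi_j)\le\tfrac12m\gamma^j\,\nu_j([c_j-m,c_j+m]).
\]
By \eqref{eq:curv}, the mean of the right side given $g_{j-1}$ is at most $\frac12m\gamma^j\Gamma\psi(g_{j-1})$, for every $\mu$. Propagating this bound back through \eqref{eq:F} shows that the removal raises the initial value by an amount in $[0,\frac12m\Gamma(\beta\gamma)^j\psi_j]$. Summing over $j$,
\begin{equation}\label{eq:close}
0\le U_T(\mu,g_{-1})-\tilde U(\mu)\le\tfrac12m\Gamma S .
\end{equation}

Let $\mu^0,\dots,\mu^n$ be a martingale of profiles with $n\le2N$, $\mu^0$ fixed, and $d(\mu^l,\mu^{l+1})\le2$. By \eqref{eq:smooth}, each step lowers $\E[\tilde U]$ by at most $64H\Gamma S/m$. Together with \eqref{eq:close} and $N\le m^2$, this yields
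\begin{equation}\label{eq:jensen}
U_T(\mu^0,g_{-1})-\E[U_T(\mu^n,g_{-1})]\le129H\Gamma mS .
\end{equation}

\textit{Step 6): Loss of the policy.} Condition on the past up to $(\bs_t,g_t)$. Associate with the vector $p$ in Algorithm~\ref{alg:index} the profile
\[
\mu_i=(1-p_i)P_i(\cdot|x_t,s_{i,t},0)+p_iP_i(\cdot|x_t,s_{i,t},1).
\]
Initially this is $yP_{x_t}$. Perform the at most $N$ rounding steps, and then replace each $\mu_i$ in turn by the point mass at $s_{i,t+1}$. The result is a martingale that ends at $\delta_{\bs_{t+1}}$ and changes at most two arms per step. Rounding also preserves the expected current reward.

Apply \eqref{eq:jensen} with $T=\tau-1$ and $g_{-1}=g_t$. Here $S=\sum_j\theta^j\E[\psi(g_{t+j})|g_t]$ has mean at most $2Hq$. By \eqref{eq:W},
\begin{equation}\label{eq:onestep}
\E\Big[\sum_ir_{i,t}\Big]\ge\E[W_\tau(\delta_{\bs_t},g_t)]-\beta\,\E[W_{\tau-1}(\delta_{\bs_{t+1}},g_{t+1})]-Kqm .
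\end{equation}
Replace $W_{\tau-1}$ by the larger $W_\tau$, multiply by $\beta^t$ and sum over $t$. With \eqref{eq:trunc}, this proves (a).

The derivation of \eqref{eq:onestep} used only $\beta\le1$ and $\beta\gamma<1$. In the setting of (b), summing it over a block that starts at time $t$ shows that the algorithm earns at least $\E[W_N(\delta_{\bs_t},g_t)]-NKqm$ in that block. Any feasible policy earns at most $\E[\max_{\bs}W_N(\delta_{\bs},g_t)]$ there. By \eqref{eq:span}, this exceeds $\E[W_N(\delta_{\bs_t},g_t)]$ by at most $NH$. Dividing by the block length proves (b). \eop

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since $G$ ignores $c$, an optimal forecast in \eqref{eq:q} has the form $f_t=f(x_{t-1},x_t)$. We may take its values to be integers in $[\varepsilon N,(1-\varepsilon)N]$. By stationarity, $\Prob(|c_t-f_t|\le m)=q$ for all $t\ge1$.

Suppose that, given the contexts, $Z_t$ is a sum of independent Bernoulli variables with mean $f_t$ and variance at least $\varepsilon N/7$. Conditionally on the contexts, $\min\{f_t,c_t\}-\E\min\{Z_t,c_t\}$ equals $\E(Z_t-c_t)^+$ if $c_t\ge f_t$, and $\E(c_t-Z_t)^+$ otherwise. By the Berry--Esseen theorem, for large $N$ each of the events $\pm(Z_t-f_t)\ge2m$ has probability at least some $\kappa'=\kappa'(\varepsilon)>0$. Hence
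\begin{equation}\label{eq:low}
\E\min\{f_t,c_t\}-\E\min\{Z_t,c_t\}\ge\kappa'qm .
\end{equation}

\textit{(a)} Let $\sS=\sX\times[N]$. Whatever the action, an arm moves to $(x_t,u)$ with a fresh uniform $u\in[N]$. In state $(x^-,u)$ and environment $x$, activation pays $1$ if $u\le f(x^-,x)$. All other rewards are $0$.

For $t\ge1$, the number $Z_t$ of paying arms is binomial with parameters $N$ and $f_t/N$. Actions do not affect transitions. So in period $t$ the Relaxed problem earns $\E\min\{f_t,c_t\}$ and the Primal problem earns $\E\min\{Z_t,c_t\}$. Summing \eqref{eq:low} with weights $\beta^t$ proves (a).

\textit{(b)} Let $n:=\lfloor\varepsilon N/3\rfloor$. At times $t\ge1$, activating an \emph{available} arm pays $1-\beta$, and nothing else pays. There are three kinds of arms.
\begin{itemize}
\item $N-3n$ \emph{fixed} arms store $x_{t-1}$. The first $f_t-n$ of them are available at time $t$.
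\item $n$ \emph{reliable} arms are always available if activated at time $0$, and never otherwise.
\item $2n$ \emph{erratic} arms, if activated at time $0$, are available independently with probability $1/2$ in each period. Otherwise they are never available.
\end{itemize}
Let $\rho\in[0,\beta]$ be the left derivative at $w=n$ of the concave function
\[
\Phi(w):=(1-\beta)\sum_{1\le t<\tau}\beta^t\,\E\big[\min\{f_t-n+w,\,c_t\}\,\big|\,x_0\big].
\]
At time $0$, activation costs $\rho+\epsilon$ for a reliable arm and $(\rho-\epsilon)/2$ for an erratic arm, where $0<\epsilon\le1-\beta$. These costs lie in $[-1,1]$ and depend only on $x_0$. They can therefore be realized as differences of passive and active rewards in $[0,1]$, with $L=0$. The budget $c_0\ge3n$ does not restrict this choice.

Suppose the first flow activates reliable mass $w_1$ and erratic mass $2w_2$, with $w_1,w_2\in[0,n]$. Up to a constant, the objective of $\textbf{LP}_\tau$ is
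\[
\big[\Phi(w_1+w_2)-\rho(w_1+w_2)\big]+\epsilon(w_2-w_1).
\]
The bracket is maximal at $w_1+w_2=n$, so the unique maximizer is $(w_1,w_2)=(0,n)$. Algorithm~\ref{alg:index} thus chooses all erratic arms and no reliable arm. Its number $Z_t$ of available arms has mean $f_t$ and variance $n/2$.

Choosing the reliable arms instead costs $2\epsilon n$ more and makes exactly $f_t$ arms available. By \eqref{eq:low}, $V_\pri-V_\ind\ge\beta\kappa'qm-2\epsilon n$. Taking $\epsilon$ small and $\kappa=\kappa'/2$ completes the proof. \eop

\section{Proof of Theorem~\ref{thm:agg}}\label{app:agg}

Feasibility holds because $\Delta(b_t)\le c_t$. The difficulty is that the broadcasts make the arms dependent. We bound the loss for each fixed sequence of broadcasts, and then take a maximum over all sequences. We use Appendix~\ref{app:main} with all $n_j=0$, together with \eqref{eq:jensen}.

\textit{Step 1): One-period loss.} Let $\lambda$, with values in $[0,H]$, be an optimal price process for the program that defines $y^{\lfloor b_t\rfloor}$, chosen by a fixed rule. If $b_t=N$, the first budget constraint is redundant and we take $\lambda_0=0$. Let $D^+(\mu):=\E[D_{h'}(\lambda,\mu)|g_t]$ be its dual value from the next period on. Put $U:=U_{\tau-1}(\cdot,g_t)$, so that $U\le D^+$.

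Let $\hat y$ be the flow of point masses at $(s_{i,t},a_{i,t})$. Let $J$ be the number of arms whose demands at $b_t$ and $b_t+1/N$ differ, with $J=0$ if $b_t=N$. The choice of $b_t$ gives $\lambda_0(c_t-|\hat y|)\le HJ$. Define
\[
X:=\reg(\hat y)+HJ,\qquad Z:=D^+(\delta_{\bs_{t+1}})-U(\delta_{\bs_{t+1}})\ge0 .
\]
By weak duality, $W_\tau(\delta_{\bs_t},g_t)$ is at most the right side of \eqref{eq:dec} for the flow $\hat y$ and the budget $c_t$. Since $D^+$ is affine and is determined before the transitions, $D^+(\hat yP_{x_t})$ is the conditional mean of $D^+(\delta_{\bs_{t+1}})$. Therefore \eqref{eq:onestep} holds for Algorithm~\ref{alg:agg} with $\E[X+\beta Z]$ in place of $Kqm$.

\textit{Step 2): Fixed broadcasts.} Condition on $g_0,\dots,g_t$. Generate each arm's draws and transitions from its own independent random seed. For each fixed sequence $(b_0,\dots,b_t)\in\mathcal B^{t+1}$, run the arms on these seeds with these broadcasts, ignoring the true budgets. This defines a copy of $(X,Z)$ for each sequence. The actual pair is one of these copies.

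For a fixed sequence, the arms are independent and their state-action laws at time $t$ are $y:=y^{b_t}$. The optimal value is nondecreasing in the first budget, and $U$ is concave. So $R_{g_t}(y)+\beta U(yP_{x_t})$ is at least the optimal value for the budget $\lfloor b_t\rfloor$. That value is the right side of \eqref{eq:dec} for the flow $y$ and this budget. Hence
\[
\reg(y)+\beta\big[D^+(yP_{x_t})-U(yP_{x_t})\big]\le\lambda_0\big(|y|-\lfloor b_t\rfloor\big)\le H .
\]
Both terms on the left are nonnegative. Sampling the next states one at a time and using \eqref{eq:jensen} with $S\le2H\bar q$, we get
\[
\E[\reg(\hat y)]\le H,\qquad\beta\E[Z]\le H+K\bar qm .
\]
By linear interpolation, each arm is counted in $J$ with probability at most $1/N$. With \eqref{eq:span}, it follows that $X$ is a sum of independent terms in $[0,3H]$ and $\E[X]\le2H$. Thus $\log\E[e^{X/(3H)}]\le2$.

\textit{Step 3): Concentration of $Z$.} We use the following inequality \cite[Theorem~6.19]{blm}. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be its minimum over the $i$th variable. If $\sum_i(Z-Z_i)^2\le AZ+B$, then
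\[
\log\E\big[e^{u(Z-\E Z)}\big]\le\frac{(A\,\E Z+B)u^2}{2-Au}\qquad\text{for }0\le u<2/A .
\]
Regard our $Z$ as a function of $\bs_{t+1}$. Let $\lambda^+$ be the part of $\lambda$ after the first period, and let $\lambda'$ be optimal for $U(\delta_{\bs_{t+1}})$. Weak duality and \eqref{eq:sens} give $Z-Z_i\le\|\lambda^+-\lambda'\|$. For any $k>0$, apply \eqref{eq:stab} with $k_j=k(\gamma/\beta)^{j/2}$:
\[
\|\lambda^+-\lambda'\|\le\frac{2HZ}k+\Gamma\bar q\Big(H+\frac{2Hk}m\Big).
\]
The infimum over $k$ is $4H\sqrt{\Gamma\bar qZ/m}+H\Gamma\bar q$. Since $N\le m^2$, we obtain $\sum_i(Z-Z_i)^2\le AZ+A^2$ with $A:=32H^2\Gamma\bar qm$. Taking $u=1/A$ gives $\log\E[e^{Z/A}]\le2\E[Z]/A+1$.

\textit{Step 4): All broadcasts.} There are $n=(N^2+1)^{t+1}$ sequences. For any random variables $Y_l$ and any $A>0$, Jensen's inequality gives $\E[\max_lY_l]\le A\log\sum_l\E[e^{Y_l/A}]$. Hence the actual pair satisfies
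\[
\E[X+\beta Z]\le3H(2+\log n)+2(H+K\bar qm)+A(1+\log n)\le K\bar qm\,(3+\log n).
\]
The last step uses $\bar qm\ge1$, $A\le K\bar qm/8$ and $K\ge2064H$. Finally, $3+\log n\le(t+1)\big(3+2\log(N+1)\big)$ and $\sum_t(t+1)\beta^t=(1-\beta)^{-2}$. Summing the one-period bounds as in Appendix~\ref{app:main} completes the proof. \eop

\end{document}
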